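# THE COST OF GLOBALLY MAXIMIZING A POLYNOMIAL TERMINAL FUNCTIONAL OF A LINEAR CONTROL SYSTEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A polynomial of bounded degree in the terminal state of a linear control system on $[0,1]$ is to be maximized. The system has arbitrary state dimension, $r$ box-constrained inputs, and piecewise polynomial coefficients with bounded degree and number of pieces. Its matrix satisfies $\|A(t)\|\le a$, and the other data are normalized. We find a control within $2^{-k}$ of the global maximum in $L^{O(1)}2^{O(r\omega)}$ bit operations, where $L$ is the length of the data and $\omega=a+k/\log_2(2+k/a)$. For fixed $r$ and $a$, this grows more slowly than any positive power of the inverse error. For constant coefficients with a symmetric negative semidefinite $A$ of any norm, the cost is $L^{O(1)}2^{O(rk^2)}$. Under the exponential time hypothesis both exponents are optimal up to constant factors, provided $k$ exceeds a fixed multiple of $\log(2ra)$ or $\log(2r)$, respectively.

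**Keywords and phrases.** Global optimization, optimal control, reachable set, bang-bang control, approximation scheme, exponential time hypothesis.

2020 Mathematics Subject Classification. Primary 90C26; Secondary 49J30, 68Q17, 90C60.

**1. Introduction.** Enkhbat [7] proposed a method for maximizing a strongly convex terminal functional of a linear control system. It produces a maximizing sequence, but every iteration requires the global solution of another nonconvex problem, posed on a level surface. This leaves open how much computation a globally optimal control requires.

We answer this question for polynomial functionals of bounded degree, convex or not. The coefficients are piecewise polynomial, with bounded degree and number of pieces. The control set is a product of $r$ intervals, or of $r$ polytopes with boundedly many vertices. Throughout, logarithms are binary and

$$\omega(a,k)=a+\frac{k}{\log(2+k/a)}. \tag{1.1}$$

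For normalized data of length $L$ and absolute error $\varepsilon=2^{-k}$, we obtain the following bounds on the number of bit operations. The state dimension enters only through $L$.

(1) If $\|A(t)\|\le a$, the cost is $L^{O(1)}2^{O(r\omega(a,k))}$. For fixed $r,a$ this is $L^{O(1)}(1/\varepsilon)^{O(1/\log\log(1/\varepsilon))}$.

(2) If the coefficients are constant and $A$ is symmetric and negative semidefinite, as in a discretized heat equation, the cost is $L^{O(1)}2^{O(rk^2)}$ whatever the norm of $A$.

(3) Under the exponential time hypothesis (ETH), neither exponent can be improved by more than a constant factor, even for strongly convex quadratic functionals. This holds throughout the ranges $k\ge C_0\log(2ra)$ and $k\ge C_0\log(2r)$, respectively, where $C_0$ is an absolute constant.

(4) Let $A,B$ be constant, the control set a unit cube, and $r,a$ fixed. If the modulus of strong convexity and the norms of the columns of $B$ are bounded away from zero, the cost is polynomial in $L$ and $\log(1/\varepsilon)$.

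Section 2 gives a finite global optimality test, and Section 3 turns it into an algorithm. Section 4 treats the control problem. The lower bounds are proved in Section 5.

**2. Global optimality test.** Fix integers $v,\delta\ge2$. Constants in $O(\cdot)$ depend only on them. We first study the problem

$$J(u)=\varphi(x(u))\to\max,\qquad x(u)=c+\sum_{i=1}^r\int_0^1M_i(t)u_i(t)\,dt\in\mathbb R^n. \tag{2.1}$$

Here $\varphi$ is a polynomial of degree at most $\delta$, and $M_i(t)=\sum_{j=1}^dM_{ij}t^{j-1}$ is a matrix polynomial. The *channel* $u_i$ is measurable with values in $\operatorname{conv}V_i$, where $V_i$ has at most $v$ points. Let $D$ be the set of all points $x(u)$.

Moments of bounded functions and their bang-bang representations belong to the Markov moment problem [12]. Algebraic equations for switching times have been used in time-optimal control [11, 19], and symmetric functions have been used to lower the degree of such equations in harmonic elimination [4]. Lemma 2.2 below is related to Brockett's description of the components of the space of coprime pairs of polynomials [3]. Our aim is to describe $D$ with only $O(rd)$ unknowns and equations of bounded degree. The requirement that the switching times be real and correctly ordered will not be written down at all. It will hold on whole connected components.

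Let $\mathcal U_S$, $S\ge1$, be the class of controls in which each $u_i$ is piecewise constant, takes values in $V_i$, and switches at most $S$ times. This class is compact in $L^1$. Put $J_S=\max_{\mathcal U_S}J$. We start with a form of the classical bang-bang principle.

**LEMMA 2.1.** *If $S\ge v^2d$, every point of $D$ equals $x(u)$ for some $u\in\mathcal U_S$.*

**PROOF.** It suffices to treat one channel, so we drop the index $i$. Let $V=\{p_1,p_2,\dots\}$. Write controls as $\sum_j\mu_j(t)p_j$, with $\mu(t)$ in the standard simplex, and put $G\mu=\int_0^1M\sum_j\mu_jp_j\,dt$. Let $y$ be a value of $G$. For $K\ge1$ the continuous concave functional

$$\int_0^1t^d\sum_jj\mu_j(t)\,dt-K|G\mu-y|^2$$

attains its maximum at some $\mu^K$, by weak compactness in $L^2$. Comparison with a control reaching $y$ gives $K|G\mu^K-y|^2\le v$.

The function $\mu^K$ also maximizes the linearization of this functional. Hence, for almost every $t$, it is supported on the indices maximizing

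$$jt^d-2K\langle G\mu^K-y,M(t)p_j\rangle.$$

The difference of any two of these polynomials has degree exactly $d$. So $\mu^K$ defines a control in $\mathcal U_{v^2d}$. Let $K\to\infty$ and use compactness. $\square$

A *jump* of channel $i$ is an ordered pair $e=(p,p')$ of distinct points of $V_i$. Put $w_e=p'-p$, and let $E_i$ be the set of these jumps. Jumps of different channels are regarded as different.

For $u\in\mathcal U_S$, let $u_i^0$ be the initial value of channel $i$, and let

$$P_e(z)=z^{n_e}+p_{e1}z^{n_e-1}+\dots+p_{en_e}$$

be the monic polynomial whose roots are the times in $(0,1)$ at which the jump $e$ occurs. Then, almost everywhere,

$$u_i(t)=u_i^0+\sum_{e\in E_i}w_e\,\#\{\tau<t:P_e(\tau)=0\}. \tag{2.2}$$

If $s_{ej}$ is the sum of the $j$th powers of the roots of $P_e$, integration gives

$$x=c+\sum_{i=1}^r\sum_{j=1}^d\frac1jM_{ij}\Big(u_i^0+\sum_{e\in E_i}(n_e-s_{ej})w_e\Big). \tag{2.3}$$

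A *type* is a choice of points $u_i^0\in V_i$ and integers $n_e\ge0$ with $\sum_{e\in E_i}n_e\le S$ for each $i$. There are at most $(v(S+1)^{v^2})^r=2^{O(rS)}$ types.

For a given type, take as real unknowns the $p_{ej}$, the $s_{ej}$, and the coefficients of polynomials $X_i,Y_i$ of degree at most $S+1$. Set $p_{ej}=0$ for $j>n_e$, and impose

$$s_{ej}+\sum_{l=1}^{j-1}p_{el}s_{e,j-l}+jp_{ej}=0,\qquad 1\le j\le d, \tag{2.4}$$

$$X_iW_i+Y_iW_i'=1,\qquad\text{where } W_i(z)=z(z-1)\prod_{e\in E_i}P_e(z). \tag{2.5}$$

Equations (2.4) are Newton's identities. They say that the $s_{ej}$ are the power sums of the complex roots of $P_e$. Equation (2.5), read coefficient by coefficient, can be satisfied exactly when all roots of $W_i$ are simple. The system has $O(r(S+d))$ unknowns and degree at most $v^2$.

Call a solution *admissible* if its polynomials $P_e$ come from a control in $\mathcal U_S$ of the given type. Every control in $\mathcal U_S$ yields an admissible solution.

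**LEMMA 2.2.** *The admissible solutions form an open and closed subset of the real solution set of (2.4), (2.5).*

**PROOF.** At an admissible solution, the roots of each $W_i$ are real and simple. Under a small real perturbation of the monic polynomials $P_e$, their roots remain real, remain in $(0,1)$, and keep their order within the channel. The same sequence of control values, switched at the new times, shows that the perturbed solution is admissible.

Now let admissible solutions converge to a solution. Passing to a subsequence, we may assume that the sequence of control values in each channel is fixed and that the switching times converge. Their limits lie in $[0,1]$ and are the roots of the limiting $P_e$, with multiplicity. By (2.5), the limits in one channel differ from each other and from $0$ and $1$. So the limit is admissible. $\square$

For a level $\lambda$, add one unknown $y$ and the equation

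$$\varphi(x)=\lambda+y^2, \tag{2.6}$$

in which $x$ stands for the affine expression (2.3). The coordinates of $x$ are not unknowns, so the number of unknowns does not depend on $n$.

**THEOREM 2.3.** *For every type, choose an arbitrary point in each connected component of the real solution set of (2.4)–(2.6). Then $J_S\ge\lambda$ if and only if one of the chosen points is admissible. The control of such a point satisfies $J(u)\ge\lambda$.*

**PROOF.** An admissible solution gives a control with $J(u)=\lambda+y^2$. Conversely, a control in $\mathcal U_S$ with $J(u)\ge\lambda$ gives an admissible solution of (2.4)–(2.6). By Lemma 2.2 its whole component is admissible, including the chosen point. $\square$

The same description bounds the number of values that Pontryagin's maximum principle leaves as candidates. Call $x\in D$ *stationary* if $\langle\varphi'(x),x'-x\rangle\le0$ for all $x'\in D$.

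**THEOREM 2.4.** *In problem (2.1), $\varphi$ takes at most $2^{O(rd)}$ values at stationary points.*

**PROOF.** Represent a stationary point by a control in $\mathcal U_{v^2d}$. For $e\in E_i$ put $\sigma_e(z)=\langle\varphi'(x),M_i(z)w_e\rangle$. A time $\tau$ of the jump $e$ can be moved in both directions, and $\partial x/\partial\tau=-M_i(\tau)w_e$. Hence $\sigma_e(\tau)=0$, so $\sigma_e=P_eR_e$ with $\deg R_e<d$.

Adjoin these identities to (2.4), (2.5), with the coefficients of $R_e$ as new unknowns. The system has bounded degree and $O(rd)$ unknowns. By Milnor's bound [13], all types together give $2^{O(rd)}$ components.

A component containing an admissible point consists of admissible points. Any two of them are joined in it by a continuous semialgebraic path, which is smooth outside a finite set. The roots are simple, so they vary smoothly wherever the path does, and $d\varphi(x)=-\sum_e\sum_\tau\sigma_e(\tau)\,d\tau=0$. Thus $\varphi(x)$ is constant on the component. $\square$

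**3. Construction and cost of the method.** Let the data of (2.1) be rational, of total bit length $L$. We use two published results.

(F1) Consider polynomial equations of degree at most $\Delta\ge2$ in $m$ unknowns, with rational coefficients of total length $\tau$. In $(\tau+K)^{O(1)}\Delta^{O(m)}$ bit operations one can list rational points such that every connected component of the real solution set has a point within $2^{-K}$ of a listed point. This is [2, Theorem 13.22], applied to the sum of squares of the equations and followed by refinement of the algebraic sample points.

(F2) All complex roots of a rational univariate polynomial can be approximated within $2^{-K}$, with multiplicity, in time polynomial in its degree, its bit length and $K$ [15].

Put $\varepsilon=2^{-k}$. From bounds on the coefficients, compute an integer $\Lambda\ge1$ of length $L^{O(1)}$ such that, for all controls,

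$$|J(u)|\le\Lambda,\qquad |J(u)-J(u')|\le\Lambda\sum_i\operatorname{meas}\{t:u_i(t)\ne u_i'(t)\}. \tag{3.1}$$

Let $\rho$ be the largest power of two with $8rS^2\Lambda\rho\le\varepsilon$.

**ALGORITHM 3.1**

**STEP 1.** Let $u\in\mathcal U_S$ be constant. Set $\lambda^-=-\Lambda$ and $\lambda^+=\Lambda$.

**STEP 2.** Set $\lambda=(\lambda^-+\lambda^+)/2$. For each type, apply (F1) to (2.4)–(2.6) with accuracy $(\rho/2)^S/(2S)$.

**STEP 3.** For each listed point, approximate the roots of its polynomials $P_e$ within $\rho$ and round their real parts to multiples of $\rho$. Use these numbers, with multiplicity, as the times in (2.2). Wherever the resulting value is not in $V_i$, replace it by $u_i^0$. This gives a candidate $\tilde u\in\mathcal U_S$.

**STEP 4.** Evaluate $J$ exactly at the candidates. If one satisfies $J(\tilde u)\ge\lambda-\varepsilon/2$, set $u=\tilde u$ and $\lambda^-=\lambda$. Otherwise set $\lambda^+=\lambda$.

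**STEP 5.** If $\lambda^+-\lambda^-\le\varepsilon/2$, return $u$. Otherwise repeat from Step 2.

**THEOREM 3.2.** *Algorithm 3.1 returns $u\in\mathcal U_S$, with rational switching times, such that $J(u)\ge J_S-2^{-k}$. It can be implemented within either of the bounds*

$$(L+k)^{O(1)}2^{O(r(S+d))},\qquad (L+k)^{O(1)}(2d)^{O(rS)}. \tag{3.2}$$

*In particular, problem (2.1) is solved globally with error $2^{-k}$ in $(L+k)^{O(1)}2^{O(rd)}$ bit operations.*

**PROOF.** Suppose $J_S\ge\lambda$. By Theorem 2.3, some listed point approximates an admissible solution whose control $u^*$ has $J(u^*)\ge\lambda$. Let $P_e$ and $\tilde P_e$ be the exact and the listed polynomials. The absolute values of the coefficients of their difference sum to less than $(\rho/2)^S$.

On the boundary of the union of the discs of radius $\rho$ about the roots of $P_e$, we have $|z|\le2$, and therefore

$$|P_e-\tilde P_e|<2^{n_e}(\rho/2)^S\le\rho^{n_e}\le|P_e|.$$

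By Rouché's theorem, each component of the union contains equally many roots of the two polynomials. So their roots can be matched within $2S\rho$, and the times computed in Step 3 are within $4S\rho$ of those of $u^*$.

In each channel, the candidate therefore differs from $u^*$ on a set of measure at most $4S^2\rho$. By (3.1), $J(\tilde u)\ge\lambda-\varepsilon/2$. Thus Step 4 lowers $\lambda^+$ only when $J_S<\lambda$. The inequalities $J_S\le\lambda^+$ and $J(u)\ge\lambda^--\varepsilon/2$ hold throughout, which proves correctness.

There are $O(k+\log\Lambda)$ iterations. Each treats $2^{O(rS)}$ systems of bounded degree in $O(r(S+d))$ unknowns. The required precision has $(L+k+S)^{O(1)}$ bits. Now (F1) and (F2) give the first bound.

For the second bound, use (2.4) to replace $s_{ej}$ by an integer polynomial of degree at most $j$ in the $p_{el}$. The solution set is changed by a homeomorphism, and the system has $O(rS)$ unknowns and degree $O(d)$.

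The last assertion follows from the first bound and Lemma 2.1, with $S=v^2d$. $\square$

**4. Nonconvex optimal control problem.** We turn to the problem

$$J(u)=\varphi(x(1))\to\max,\qquad \dot x=A(t)x+B(t)u+C(t),\quad x(0)=x^0,\quad u(t)\in U, \tag{4.1}$$

with optimal value $J^*$.

For convex $\varphi$, global optimality conditions and search methods were developed in [7, 16, 17]. To our knowledge, they come with no bound on the total cost. When $U$ is a box, discretizing time leads to maximization over a zonotope. For convex quadratic forms one can then enumerate vertices [8], at a cost exponential in $n$, or accept the factor $2/\pi$ of semidefinite relaxation [14]. Grid schemes for quadratic programming [18] have a power of $1/\varepsilon$ that grows with the number of nonconvex directions.

We make the following assumptions. Norms are Euclidean or the induced operator norms.

(a) $U=U_1\times\dots\times U_r$, and each $U_i$ is given as the convex hull of at most $v$ points.

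(b) $\varphi$ is a polynomial of degree at most $\delta$. The coefficients $A,B,C$ are piecewise polynomial of degree at most $\delta$, on a common partition into at most $\delta$ intervals. All data are rational, of total length $L$.

(c) $|x^0|\le1$, $|B(t)u+C(t)|\le1$ for $u\in U$, and $|\varphi'(x)|\le(1+|x|)^\delta$ for all $x$.

Assumption (c) can always be met by rescaling $x$ and $\varphi$. It fixes the unit in which the error is measured. The numbers $a,k,\ell$ below are positive integers.

The quantity (1.1) is the familiar order at which an exponential must be truncated; see, for example, [9]. We need the following estimate.

**LEMMA 4.1.** *If $m\ge12(\delta+1)\omega(a,k)$, then $(3e^a)^{\delta+1}a^m/m!\le2^{-6(a+k)}$.*

**PROOF.** Put $\theta=2+k/a$. Since $\log\theta\le2\sqrt\theta$, we have $\omega/a\ge1+(\theta-2)/(2\sqrt\theta)\ge\sqrt\theta/2$. Hence $m/(ea)\ge\sqrt\theta$. Also $\omega\log\theta\ge a+k$. Therefore

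$$a^m/m!\le(ea/m)^m\le\theta^{-m/2}\le2^{-6(\delta+1)(a+k)}.$$

It remains to use $3e^a\le2^{4a}$ and $\delta\ge2$. $\square$

**THEOREM 4.2.** *Assume (a)–(c) and $\|A(t)\|\le a$ on $[0,1]$. In*

$$L^{O(1)}2^{O(r\omega(a,k))} \tag{4.2}$$

*bit operations one can compute a number within $2^{-k}$ of $J^*$ and a feasible piecewise constant control $u$ with $J(u)\ge J^*-2^{-k}$. This control has $O(\omega(a,k))$ switching times in each channel, all rational.*

**PROOF.** Let $\Phi(t)$ be the transition matrix from time $t$ to time $1$. Then

$$x(1)=\Phi(0)x^0+\int_0^1\Phi(t)\big(B(t)u(t)+C(t)\big)\,dt. \tag{4.3}$$

We have $\Phi=\sum_{j\ge0}\Phi_j$, where

$$\Phi_0=I,\qquad \Phi_{j+1}(t)=\int_t^1\Phi_j(s)A(s)\,ds,\qquad\|\Phi_j(t)\|\le\frac{a^j(1-t)^j}{j!}.$$

Choose an integer $m=O(\omega)$ satisfying Lemma 4.1. Replace $\Phi$ in (4.3) by $\tilde\Phi=\sum_{j<m}\Phi_j$, and call the resulting state and functional $\tilde x$ and $\tilde J$. Both $x(1)$ and $\tilde x$ have norm at most $2e^a$, and they differ by at most $2e^aa^m/m!$. By (c), for every control,

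$$|J(u)-\tilde J(u)|\le(3e^a)^{\delta+1}a^m/m!\le2^{-k-2}. \tag{4.4}$$

On each interval of the partition, $\tilde\Phi B$ is a rational matrix polynomial of degree less than $d=(\delta+1)m$. It is computed in time $(L+m)^{O(1)}$, because each of the $m$ integrations adds only $(L+m)^{O(1)}$ bits to the numerators and to a common denominator.

Rescale each interval to $[0,1]$, and regard each pair consisting of an interval and a factor $U_i$ as a channel. Maximizing $\tilde J$ is then an instance of (2.1) with at most $\delta r$ channels. Apply Theorem 3.2 with error $2^{-k-1}$. By (4.4), the control $u$ obtained and the number $\tilde J(u)$ have the required properties. Since $k=O(\omega^2)$, powers of $k$ and $m$ are absorbed in (4.2). $\square$

**NOTE.** After the same truncation, taking the switching times themselves as unknowns would give the factor $(r\omega)^{O(r\omega)}$. For fixed $r,a$ this is a positive power of $1/\varepsilon$. Section 2 removes the logarithm from the exponent, and Section 5 shows that under ETH nothing more can be removed.

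For systems of diffusion type, no bound on $\|A\|$ is needed.

**THEOREM 4.3.** *Assume (a)–(c). Let $A,B,C$ be constant, and let $A$ be symmetric and negative semidefinite. A number within $2^{-k}$ of $J^*$ and a feasible piecewise constant control with $J(u)\ge J^*-2^{-k}$ can be computed in $L^{O(1)}2^{O(rk^2)}$ bit operations.*

**PROOF.** Here $\Phi(1-s)=e^{sA}$ is a contraction, so $|x(1)|\le2$. Put $m=k+2\delta+4$. Discarding the range $s<2^{-m}$ in (4.3) changes the state by at most $2^{-m}$.

Divide the rest into the intervals $[s_0/2,s_0]$, where $s_0=2^{-j}$ and $0\le j<m$. On such an interval,

$$e^{sA}=\sum_{l\ge0}\Big(\frac{s-s_0}{s_0}\Big)^l\,\frac{(s_0A)^le^{s_0A}}{l!}.$$

Each matrix coefficient has norm at most $\sup_{y\ge0}y^le^{-y}/l!\le1$. Keeping the terms $l<m$ therefore changes the state by at most $2^{1-m}$.

The matrices $e^{s_0A}$ can be computed to $K$ bits in time $(L+m+K)^{O(1)}$ by scaling and squaring. Indeed, $L^{O(1)}$ squarings suffice, and squaring an approximation to a contraction at most triples an error smaller than one. So we may make all coefficients rational at a further error of $2^{-m}$ in the state.

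The total error in $J$ is at most $4^\delta2^{2-m}=2^{-k-2}$. We obtain an instance of (2.1) with $rm$ channels and $d=m$, and we conclude as in Theorem 4.2. On the discarded interval any constant feasible control may be used. $\square$

Strong convexity is the standing assumption of [7]. In quantitative form it improves the dependence on the accuracy again.

**THEOREM 4.4.** *Assume (a)–(c). Let $A,B$ be constant, $\|A\|\le a$ and $U=[0,1]^r$. Suppose that*

$$\varphi(y)\ge\varphi(x)+\langle\varphi'(x),y-x\rangle+\gamma|y-x|^2\quad\text{for all }x,y,$$

*and that $\gamma|b_i|\ge2^{-\ell}$ for every column $b_i$ of $B$, with $\ell$ given. Then every optimal control is, up to a null set, bang-bang with $O(\omega(a,\ell))$ switches per channel. A control with $J(u)\ge J^*-2^{-k}$ can be computed in*

$$L^{O(1)}(a+k)^{O(r\omega(a,\ell))}$$

*bit operations.*

**PROOF.** Let $u^*$ be optimal, with terminal state $x^*$, and put $g=\varphi'(x^*)$. Every reachable point $x$ satisfies

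$$\gamma|x-x^*|^2\le\langle g,x^*-x\rangle. \tag{4.5}$$

Fix $i$ and put $\sigma(s)=\langle g,e^{sA}b_i\rangle$. By (4.5), $x^*$ maximizes $\langle g,\cdot\rangle$ on the reachable set. Hence $u_i^*(1-s)$ equals $1$ where $\sigma(s)>0$ and $0$ where $\sigma(s)<0$, almost everywhere.

Let $h=1/(2a)$. Change $u_i^*$ on $[1-h,1]$, once to $0$ and once to $1$. Since $\|e^{sA}-I\|\le2/3$ for $0\le s\le h$, the two terminal states are at least $h|b_i|/3$ apart. One of them is at least $h|b_i|/6$ from $x^*$. For it, the right side of (4.5) is at most $h\max_{[0,1]}|\sigma|$. Thus

$$\max_{[0,1]}|\sigma|\ge\frac{\gamma|b_i|^2}{72a}\ge\frac{2^{-\ell}|b_i|}{72a}. \tag{4.6}$$

Choose an integer $S=O(\omega(a,\ell))$ with $S\ge12(\delta+1)\omega(a,\ell)$. If $\sigma$ had $S$ distinct zeros in $[0,1]$, the interpolation remainder formula and Lemma 4.1 would give

$$\max_{[0,1]}|\sigma|\le\frac{\max_{[0,1]}|\sigma^{(S)}|}{S!}\le(3e^a)^\delta e^a|b_i|\frac{a^S}{S!}\le2^{-6(a+\ell)}|b_i|.$$

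This contradicts (4.6). So $u^*\in\mathcal U_S$.

Now maximize the functional $\tilde J$ of (4.4) over $\mathcal U_S$ with error $2^{-k-1}$. Since $A,B$ are constant, no subdivision of time is needed. The second bound in (3.2), with $d=O(a+k)$, gives the stated cost. $\square$

**5. Lower bounds.** Maximizing the Euclidean norm over a zonotope was recently shown to be W[1]-hard with respect to the dimension [5, 6]. Those instances have many generators, which in (4.1) correspond directly to many inputs or many pieces of $B(t)$. Here the coefficients will be constant, and a single input must carry many binary choices.

Let $\alpha(G)$ be the independence number of a graph $G$. By [10], ETH implies that for some $c_1>0$ no algorithm computes $\alpha(G)$ for $N$-vertex graphs in time $O(2^{c_1N})$. All constants in this section are absolute.

**LEMMA 5.1.** *Given $R,m\ge1$ and a graph $G$ with $N=Rm$ vertices, one can construct in polynomial time a functional $F$ on measurable maps $w:[0,1]\to[0,1]^R$ with the following properties.*

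(i) *$F$ is a convex quadratic polynomial in $2N$ integrals $\int_0^1f(s)w_i(s)\,ds$, with rational coefficients bounded by $(2N)^{O(1)}$. Each $f$ is a rational polynomial of degree at most $\Delta=146m$, and $|f|\le1$ on $[-1,1]$.*

(ii) *$F(w)\le\alpha(G)+1/4$ for every $w$.*

(iii) *Some $w^*$ satisfies $F(w^*)\ge\alpha(G)-1/4$. If $m\ge C_1\log(2N)$, for a suitable constant $C_1\ge1$, then so does every $w$ that agrees with $w^*$ on $[1/4,3/4]$.*

**PROOF.** Put $\mu=6m$ and

$$h(y)=(1-y^2)^{2\mu}\prod_{l=1}^{\mu}\Big(1-\frac{\mu^2y^2}{l^2}\Big).$$

For $|y|\le1$ and $l>\mu$, Bernoulli's inequality gives $1-\mu^2y^2/l^2\ge(1-y^2)^{\mu^2/l^2}$. Also $\sum_{l>\mu}\mu^2/l^2\le\mu$. Euler's product for the sine now yields

$$|h(y)|\le(1-y^2)^\mu\left|\frac{\sin\pi\mu y}{\pi\mu y}\right|\le1,\qquad|y|\le1. \tag{5.1}$$

For $|y|\le1/\mu$ all factors of $h$ lie in $[0,1]$, so

$$h(y)\ge1-3\mu^2y^2. \tag{5.2}$$

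For $1\le j\le m$ let

$$c_j=\frac13+\frac{2j}{\mu},\qquad K_j(s)=h\Big(\frac{s-c_j}2\Big)^4,\qquad\eta=\frac1{12N\mu^3}.$$

Label the vertices by pairs $\nu=(i,j)$ with $i\le R$, $j\le m$, and define

$$z_\nu=\frac1\eta\int_0^1K_jw_i\,ds,\qquad q_\nu=\frac{12}{\eta^3}\int_0^1(s-c_j)^2K_jw_i\,ds,$$

$$H(z)=\sum_\nu z_\nu-\sum_{\{\nu,\nu'\}\text{ an edge}}z_\nu z_{\nu'},\qquad F=H(z)+N\sum_\nu(2z_\nu^2-z_\nu-q_\nu).$$

The Hessian in $z$ is $4NI$ minus the adjacency matrix, so $F$ is convex. The polynomials $K_j$ and $(s-c_j)^2K_j/4$ lie between $0$ and $1$ on $[-1,1]$ and have degree at most $24\mu+2\le146m$. This proves (i).

Among functions with values in $[0,1]$ and a given integral, the second moment about $c_j$ is least for the indicator of an interval centered at $c_j$. Applied to $K_jw_i$, this gives $q_\nu\ge z_\nu^3\ge0$. Hence

$$F\le H(z)-N\sum_\nu z_\nu(z_\nu-1)^2.$$

The maximum of $H$ on $[0,1]^N$ is $\alpha(G)$ [1]. Indeed, $H$ is multilinear, and deleting one end of each edge within a vertex set leaves an independent set. Replacing each $z_\nu$ by $\min(z_\nu,1)$ lowers $H$ by at most $\sum_\nu(z_\nu-1)_+$. Since $y-Ny^2\le1/(4N)$ for all $y$, we obtain (ii).

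Let $\xi$ be the indicator vector of a largest independent set. The intervals $I_j=[c_j-\eta/2,c_j+\eta/2]$ are disjoint and lie in $[1/4,3/4]$. Let $w_i^*$ be the indicator of the union of those $I_j$ for which $\xi_{(i,j)}=1$.

By (5.2), $K_j\ge1-(\mu\eta)^2$ on $I_j$. By (5.1), $K_j\le(\mu\eta)^4$ on every other $I_{j'}$. Put $\beta=6\mu^5\eta^2$, so that $\beta\le1/(144N^2)$. At $w^*$ we get

$$|z_\nu-\xi_\nu|\le\beta,\qquad q_\nu\le\xi_\nu+12m\mu^4\eta^2\le\xi_\nu+\beta.$$

For $s\in[0,1]\setminus[1/4,3/4]$ we have $|s-c_j|/2\ge1/24$, so $K_j(s)\le e^{-m/24}$ by (5.1). Changing $w^*$ on this set changes $z_\nu$ and $q_\nu$ by at most $12\eta^{-3}e^{-m/24}$. This is at most $\beta$ if $m\ge C_1\log(2N)$ and $C_1$ is large.

In both cases of (iii), therefore, $|z_\nu-\xi_\nu|\le2\beta$ and $q_\nu\le\xi_\nu+2\beta$. It follows that $2z_\nu^2-z_\nu-q_\nu\ge-8\beta$, and that $z_\nu z_{\nu'}\le4\beta$ on every edge. Thus $F\ge\alpha(G)-12N^2\beta\ge\alpha(G)-1/4$. $\square$

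**THEOREM 5.2.** *There is a constant $C_0$ with the following property. Suppose that either*

(A) *$k\ge C_0\log(2ra)$ and $E=r\omega(a,k)$, or*

(B) *$k\ge C_0\log(2r)$ and $E=rk^2$.*

*From a nonempty graph $G$ with at most $E/C_0$ vertices one can construct, in time polynomial in $E$, an instance of (4.1) such that any number within $2^{-k}$ of $J^*$ determines $\alpha(G)$. The instance satisfies (a)–(c) and has constant coefficients, $x^0=0$, $C=0$, $U=[0,1]^r$, and a strongly convex quadratic $\varphi$. In case (A), $\|A\|=a$. In case (B), $A$ is diagonal and negative definite.*

**PROOF.** Let $f$ be one of the polynomials in Lemma 5.1(i). By Bernstein's ellipse inequality,

$$|f(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^\Delta\le e^{\Delta|\zeta|},\qquad\zeta\in\mathbb C.$$

Cauchy's estimate on the circles of radii $l/\Delta$ and $1$ gives

$$|f^{(l)}(0)|\le(e\Delta)^l,\qquad|f^{(l)}(0)|/l!\le e^\Delta. \tag{5.3}$$

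In each case we express $F$ as a convex quadratic polynomial in $x(1)$ whose maximum over the reachable set is within $1/4$ of $\alpha(G)$, and which satisfies

$$|F'(x)|\le2^{k-4}(1+|x|). \tag{5.4}$$

*Case (A).* Take $R=r$, and add fewer than $r$ isolated vertices so that $N=rm$. Then $m\le\omega/C_0+1$. Since $\omega\ge k/\log(2+k)$ and $k\ge C_0$, we have $\Delta\le\omega/9$ when $C_0$ is large.

Use $r$ chains of integrators:

$$\dot x_{i0}=u_i/r,\qquad\dot x_{il}=a\,x_{i,l-1},\quad1\le l\le\Delta.$$

Then $\|A\|=a$ and $|Bu|\le1$. With $w_i(s)=u_i(1-s)$,

$$\int_0^1fw_i\,ds=r\sum_{l=0}^\Delta f^{(l)}(0)\,a^{-l}x_{il}(1).$$

Every $w$ arises from a control, so Lemma 5.1 gives the claim about the maximum. By (5.3),

$$|F'(x)|\le(2N)^{O(1)}\Gamma^2(1+|x|),\qquad\Gamma=\max(1,e\Delta/a)^\Delta.$$

Put $\theta=2+k/a$. If $\Gamma>1$, then $\omega>3a$, whence $\omega\le3k/(2\log\theta)$. Also $e\Delta/a\le\omega/a\le\theta$. Thus in all cases $\log\Gamma\le k/6$. Since $N\le2rak$, inequality (5.4) holds when $C_0$ is large.

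*Case (B).* For an integer $m$ to be chosen, take $R=rm$ and $N=rm^2$, and suppose $m\ge C_1\log(2N)$. Index the components of $w$ by pairs $(i,p)$ with $i\le r$ and $0\le p<m$. Put $\lambda_p=2\cdot8^p$ and $n=rm(\Delta+1)$, and use the system

$$\dot x_{ipl}=-(l+1)\lambda_px_{ipl}+u_i/n,\qquad0\le l\le\Delta.$$

Again $|Bu|\le1$. Define $w_{ip}(e^{-\lambda_ps})=u_i(1-s)$ for $0\le s\le1$, and $w_{ip}(y)=0$ for $y<e^{-\lambda_p}$. A change of variables gives

$$\int_0^1fw_{ip}\,dy=n\lambda_p\sum_{l=0}^\Delta\frac{f^{(l)}(0)}{l!}\,x_{ipl}(1).$$

The restriction of $w_{ip}$ to $[1/4,3/4]$ corresponds to $s\in[\ln(4/3)/\lambda_p,\ \ln4/\lambda_p]$. These intervals lie in $[0,1]$ and are disjoint for different $p$. Hence one control makes $w$ agree with $w^*$ on $[1/4,3/4]$, and Lemma 5.1 gives the claim about the maximum.

By (5.3) and $2N\le2^m$, we have $|F'(x)|\le2^{C_2m}(1+|x|)$ for a constant $C_2$ independent of $C_0$. Choose $m=\lfloor k/(2C_2)\rfloor$. For large $C_0$ this gives (5.4), the assumed inequality $m\ge C_1\log(2rm^2)$, and $rm^2\ge E/C_0$. We pad $G$ with isolated vertices to reach $N$ vertices.

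*Conclusion.* Put $\gamma_0=2^{-3a}$ in case (A) and $\gamma_0=1$ in case (B). Then $\gamma_0|x(1)|^2\le1$ for every control. Define

$$\varphi(x)=2^{3-k}F(x)+2^{-k-1}\gamma_0|x|^2.$$

This quadratic is strongly convex, and it satisfies (c) by (5.4). If $|\hat J-J^*|\le2^{-k}$, then

$$|2^{k-3}\hat J-\alpha(G)|\le\tfrac14+\tfrac1{16}+\tfrac18<\tfrac12.$$

Rounding, and subtracting the number of added vertices, gives the independence number of the original graph. $\square$

**COROLLARY 5.3.** *Assume ETH. There is $c>0$ such that, in either case of Theorem 5.2, no algorithm approximates $J^*$ within $2^{-k}$ in time $L^{O(1)}2^{cE}$. This remains true if the parameters are restricted to any sequence, computable in time polynomial in its index $N$, that satisfies the condition of that case and $C_0N\le E\le2C_0N$ for all large $N$.*

**PROOF.** Such an algorithm would compute $\alpha(G)$ for $N$-vertex graphs in time $N^{O(1)}2^{2cC_0N}$. Take $c=c_1/(4C_0)$. $\square$

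**NOTE.** In case (A) one may take $r=a=1$, or $r=1$ with $k=O(\log a)$, or $a=1$ with $k=O(\log r)$. So the dependence of (4.2) on the accuracy, on $\|A\|$ and on the number of inputs is in each case necessary under ETH. The choice $r=a=1$ also shows that the problem is NP-hard when $k$ is written in unary. Hence the dependence on $\ell$ in Theorem 4.4 cannot be dropped unless P = NP.

**6. Conclusions.** For problem (4.1) under assumptions (a)–(c), in arbitrary state dimension, we have established the following.

(1) Global accuracy $2^{-k}$ costs $L^{O(1)}2^{O(r\omega(a,k))}$ bit operations when $\|A(t)\|\le a$. It costs $L^{O(1)}2^{O(rk^2)}$ for constant coefficients with symmetric negative semidefinite $A$.

(2) Under ETH both exponents have the optimal order in the ranges of Theorem 5.2. Thus, for fixed $r$, the first class has a fully polynomial additive approximation scheme when $a$ is fixed, while under ETH the second class has none.

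(3) Under the quantitative strong convexity assumptions of Theorem 4.4, with $r,a,\ell$ fixed, the cost is polynomial in $L$ and $k$.

These are complexity bounds, and the method has not been tested numerically. Curved control sets and nonpolynomial functionals, both of which are allowed in [7], are not covered.
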